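\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}{Example}
\numberwithin{equation}{section}
\newcommand{\cA}{\mathcal A}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tridiag}{tridiag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[A two-thirds law for a block diagonal preconditioner]{A two-thirds law for block diagonally preconditioned GMRES on a $3\times3$ block saddle point problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Abdolmaleki, Karimi and Salkuyeh proposed the preconditioner $\diag(A,\alpha I+\beta BB^T,\alpha I+\beta CC^T)$ for $3\times3$ block saddle point problems. We determine how it behaves under mesh refinement on the standard Kronecker product test problem, for full GMRES with exact inner solves. For fixed $\alpha,\beta>0$ and a fixed tolerance, the worst-case number of iterations is $h^{-2/3+o(1)}$ as the mesh size $h$ tends to zero, although the symmetrically preconditioned matrix has condition number of order $h^{-1}$. No choice of $\alpha$ and $\beta$, even one depending on $h$, lowers the exponent. The upper estimate comes from an iteration bound that holds for the whole class of problems.
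\end{abstract}

\maketitle

\section{Introduction}\label{sec1}
We are concerned with linear systems of the form
\begin{equation}\label{sys}
\cA\mathbf u\equiv
\begin{pmatrix} A&B^T&0\\ -B&0&-C^T\\ 0&C&0\end{pmatrix}\mathbf u=\mathbf b,
\end{equation}
in which $A\in\mathbb R^{n\times n}$ is symmetric positive definite (SPD) and the rows of $B\in\mathbb R^{m\times n}$, as well as those of $C\in\mathbb R^{l\times m}$, are linearly independent. Such systems occur in constrained optimization and in mixed discretizations of differential equations. Their block preconditioners are usually built from the Schur complement $BA^{-1}B^T$ or an approximation of it; see \cite{ASB,BG,HM}. To avoid this matrix, Abdolmaleki, Karimi and Salkuyeh \cite{AKS} introduced
\begin{equation}\label{prec}
\cM=\begin{pmatrix}A&0&0\\0&\alpha I+\beta BB^T&0\\0&0&\alpha I+\beta CC^T\end{pmatrix},\qquad \alpha,\beta>0,
\end{equation}
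and located the eigenvalues of $\cM^{-1}\cA$ through a cubic equation.

Their first experiment uses a standard test problem on a $p\times p$ grid, recalled as Example \ref{ex1} below. With one pair $(\alpha,\beta)$, full GMRES takes
\[
109,\quad 75,\quad 54,\quad 60,\quad 74
\]
steps for $p=16,32,64,128,256$ \cite[Table 2]{AKS}. These counts look mesh independent. This is surprising, because in this problem $BA^{-1}B^T$ is bounded, whereas its substitute $\alpha I+\beta BB^T$ is a discrete differential operator of second order. As a result, the condition number of $\cM^{-1/2}\cA\cM^{-1/2}$ grows like $p$. How does the number of iterations really grow, and can the growth be reduced by tuning $\alpha$ and $\beta$?

We show that, at a fixed tolerance, the worst-case count is $p^{2/3+o(1)}$ for every fixed pair $(\alpha,\beta)$, and that no tuning gives a smaller exponent (Theorem \ref{main}). The same exponent holds with high probability for a Gaussian initial residual and the tolerance $p^{-2}$. Roughly speaking, the preconditioned matrix has a cluster of eigenvalues at $1$ and further eigenvalues of moduli about $j^{-1/2}$, $1\le j\le p^2$, close to the imaginary axis. GMRES removes the largest $j$ of these and treats the others as a continuum. The cost $j+p/\sqrt j$ is smallest for $j\approx p^{2/3}$.

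For SPD matrices this kind of trade-off is classical; see Axelsson and Lindskog \cite{AL} and Beckermann and Kuijlaars \cite{BK}. Our matrix is nonnormal, so its eigenvalues alone give no upper bound \cite{GPS}, and its field of values contains the origin. The bounds of Moret \cite{Mo}, Campbell et al.\ \cite{CIKM} and Carr et al.\ \cite{CSE} are designed for matrices that cluster away from the origin. The main theorem of Blechta \cite{Bl} concerns perturbations of a matrix whose field of values excludes the origin. Chen and Greif \cite{CG} admit the origin, but require that the norm of the skew-symmetric part times the norm of the inverse be less than one. Here that product is of order $p$. We therefore prove a new bound for all systems \eqref{sys} (Theorem \ref{upper}). It discards the $2j$ largest singular values of the skew-symmetric part, whatever their size, at an additive cost of $O(j)$ steps. As in the work of Nevanlinna \cite{Ne}, the resolvent is treated as a meromorphic function.

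For the lower bound, eigenvalue inclusions such as those in \cite{AKS,BG} are not enough. One has to show that many well separated eigenvalues are actually present. We do so with a perturbation determinant, a classical tool for comparing spectra \cite{Ma}. We then use an integral familiar from the minimum modulus theory of entire functions \cite[Chapter 3]{Bo}.

Section \ref{sec2} contains the general iteration bound, Section \ref{sec3} treats the test problem, and Section \ref{sec4} concludes.

Our notation is as follows. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $s_1(W)\ge s_2(W)\ge\cdots$ are the singular values of $W$, continued by zeros. We write $\preceq$ for the semidefinite order and call $W$ \emph{accretive} if $W+W^*\succeq0$. By GMRES we mean the full method in exact arithmetic, with exact solves with $\cM$. Its $k$th residual is $r_k=f(\cA\cM^{-1})r_0$, where $f$ minimizes a given inner product norm of $r_k$ among real polynomials with $\deg f\le k$ and $f(0)=1$. The $\cM^{-1}$-norm of $r$ is $\|\cM^{-1/2}r\|$. The letter $c$ stands for positive constants that may change from one occurrence to the next. They are absolute unless stated otherwise.

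\section{A new iteration bound for the preconditioner}\label{sec2}
In this section $\cM=\diag(A,M_2,M_3)$ with arbitrary SPD matrices $M_2$ and $M_3$. Put $R=M_2^{-1/2}BA^{-1/2}$, $K=M_3^{-1/2}CM_2^{-1/2}$ and
\[
\cT=\cM^{-1/2}\cA\cM^{-1/2}=\begin{pmatrix}I&R^T&0\\-R&0&-K^T\\0&K&0\end{pmatrix}.
\]
Let $\nu_1\ge\dots\ge\nu_m>0$ be the eigenvalues of $RR^T+K^TK$. For the choice \eqref{prec}, these are the stationary values of the sum of the two Rayleigh quotients in \cite[Theorem 2.2]{AKS}. We need two lemmas.

\begin{lem}\label{outliers}
Let $W$ be accretive with $s_{j+1}(W)\le1$. Let $\lambda_1,\dots,\lambda_J$ be its eigenvalues of modulus greater than $3$, repeated by algebraic multiplicity, and let $\psi(z)=\prod_{i=1}^J(1-z/\lambda_i)$. Then $J\le15j$ and
\[
\|W^d\psi(W)\|\le c^j\,4^{d+1},\qquad d=0,1,2,\dots.
\]
\end{lem}
\begin{proof}
By the singular value decomposition, $W=W_0+WP$ with $\|W_0\|\le1$ and an orthogonal projector $P$ of rank at most $j$. Let $G=(4I+W)^{-1}$. Accretivity gives $\|G\|\le1/4$ and $\|GW\|\le1$. For $|z|>1$ define
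\[
N(z)=G(W-zI)(4I+W_0)(W_0-zI)^{-1}=I+(4+z)\,GWP\,(W_0-zI)^{-1}.
\]
If $|z|\ge2$, then $\|N(z)\|\le7$, and at most $j$ singular values of $N(z)$ exceed $1$. Hence $D=\det N$ satisfies $|D|\le7^j$ there, and also $\|\adj N\|\le7^j$. From $(W-zI)^{-1}=(4I+W_0)(W_0-zI)^{-1}N^{-1}G$ we get
\begin{equation}\label{res}
\|D(z)(W-zI)^{-1}\|\le7^j,\qquad |z|=4 .
\end{equation}

The function $D$ is holomorphic for $1<|z|\le\infty$, with $D(-4)=1$ and $D(\infty)\ne0$. Its zeros are the eigenvalues of $W$ in that region. In the variable $w=2/z$, the Blaschke factor of a zero with $|w|<2/3$ has modulus at most $7/8$ at $w=-1/2$. Thus $1\le7^j(7/8)^J$, and so $J\le15j$.

Next, $D_1(z)=D(z)/\prod_i(z^{-1}-\lambda_i^{-1})=z^JD(z)/\psi(z)$ has no zeros for $3<|z|\le\infty$. We have $|D_1(-4)|\ge1$, and the maximum principle gives $|D_1|\le7^j6^J$ for $|z|\ge2$. Harnack's inequality for the nonnegative harmonic function $\log(7^j6^J/|D_1|)$ now yields $|D_1|\ge c^{-j}$ on $|z|=4$. Together with \eqref{res}, this shows that $\|\psi(z)(zI-W)^{-1}\|\le c^j$ on that circle. As $\psi(z)(zI-W)^{-1}$ has no poles in $3<|z|<\infty$,
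\[
W^d\psi(W)=\frac1{2\pi \mathrm i}\oint_{|z|=4}z^d\psi(z)(zI-W)^{-1}\,dz,
\]
and the bound follows.
\end{proof}

\begin{lem}\label{damp}
Let $W$ be real and accretive with $s_{j+1}(W)\le\sigma$, where $\sigma>0$. For all integers $a,q\ge1$ there is a real polynomial $g$ such that
\[
g(0)=1,\qquad \deg g\le c(j+aq),\qquad \|W^qg(W)\|\le(24\sigma/a)^q .
\]
\end{lem}
\begin{proof}
By scaling we may take $\sigma=1$. Let
\[
\Phi(z)=\Big(1-\Big(\frac{16-z}{16+z}\Big)^a\Big)^q=(az/8)^q(1+O(z)).
\]
The Cayley transform of an accretive matrix is a contraction, so $\|\Phi(W)\|\le2^q$. Let $\Gamma$ be the circle $|z+16|=8$, and let $\Psi(z)=z^d\psi(z)$ with $d>q$ and $\psi$ from Lemma \ref{outliers}. On $\Gamma$ we have $|\Phi|\le6^{aq}$ and $\|(W-zI)^{-1}\|\le1/8$. The angle between $z\in\Gamma$ and any $\lambda_i$ is at least $\pi/3$, so $|\Psi|\ge8^d2^{-J}$ on $\Gamma$.

For $x$ outside $\Gamma$, Cauchy's formula gives
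\begin{align*}
\Pi(x)&:=\Phi(x)-\frac{\Psi(x)}{2\pi\mathrm i}\oint_\Gamma\frac{\Phi(z)\,dz}{\Psi(z)(x-z)}\\
&=\Phi(\infty)+\frac1{2\pi\mathrm i}\oint_\Gamma\frac{\Phi(z)}{\Psi(z)}\,\frac{\Psi(z)-\Psi(x)}{x-z}\,dz .
\end{align*}
By the second line, $\Pi$ is a polynomial of degree less than $d+J$. By the first, $\Pi(x)=(ax/8)^qg(x)$ with $g(0)=1$, and
\[
\|\Pi(W)-\Phi(W)\|\le c^j4^{d+1}\cdot6^{aq}\,8^{-d}\,2^{J}.
\]
The right side is at most $1$ for a suitable $d\le c(j+aq)$. Then $\|W^qg(W)\|\le(8/a)^q(2^q+1)\le(24/a)^q$. Taking real parts of the coefficients of $g$ does not increase this norm.
\end{proof}

\begin{thm}\label{upper}
Let $0\le j<m$ and $0<\eps\le1/2$. There is a real polynomial $f$ with $f(0)=1$, $\|f(\cT)\|\le\eps$ and
\begin{equation}\label{ub}
\deg f\le c\Big(j+\big(1+\sqrt{\nu_{j+1}}\,\|\cT^{-1}\|\big)\log\frac1\eps\Big).
\end{equation}
Hence GMRES in the $\cM^{-1}$-norm reduces every initial residual by the factor $\eps$ within this number of steps.
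\end{thm}
\begin{proof}
Let $\cS$ be the skew-symmetric part of $\cT$. Its nonzero singular values are the numbers $\sqrt{\nu_i}$, each taken twice. Put $\sigma=2\sqrt{\nu_{j+1}}$, $a=\lceil48\sigma\|\cT^{-1}\|\rceil$ and $q=\lceil\log_2(1/\eps)\rceil$.

\smallskip\noindent\textbf{Case I:} $\nu_{j+1}\ge1$. The matrix $\cT$ is accretive and $s_{2j+1}(\cT)\le1+\sqrt{\nu_{j+1}}\le\sigma$. Lemma \ref{damp} with $W=\cT$ gives $\|g(\cT)\|\le\|\cT^{-1}\|^q(24\sigma/a)^q\le\eps$. Take $f=g$.

\smallskip\noindent\textbf{Case II:} $\nu_{j+1}<1$. Here we fold the cluster at $1$ onto the origin. Block multiplication shows that
\begin{equation}\label{fold}
W:=\cT-\cT^2=\cS^T\cS+\begin{pmatrix}0&0&0\\0&0&-K^T\\0&K&0\end{pmatrix}.
\end{equation}
So $W$ is again accretive, and $s_{4j+1}(W)\le\nu_{j+1}+\sqrt{\nu_{j+1}}\le\sigma$. Take $g$ from Lemma \ref{damp} and let $f(z)=(1-z)^qg(z-z^2)$. Then $f(\cT)=\cT^{-q}W^qg(W)$ has norm at most $2^{-q}\le\eps$.
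\end{proof}

\section{Iteration counts for the test problem}\label{sec3}

\begin{ex}\label{ex1}\cite{AKS,ASB,HM}
Let $p\ge2$ and $h=1/(p+1)$. From the $p\times p$ matrices
\[
T=h^{-2}\tridiag(-1,2,-1),\qquad F=h^{-1}\tridiag(0,1,-1)
\]
and $E=\diag(1,p+1,2p+1,\dots,p^2-p+1)$, form
\[
A=I_2\otimes(I\otimes T+T\otimes I),\qquad B=(I\otimes F\quad F\otimes I),\qquad C=E\otimes F .
\]
The system \eqref{sys} then has order $4p^2$, and $m=l=p^2$.
\end{ex}

\begin{thm}\label{main}
Consider Example \ref{ex1} with the preconditioner \eqref{prec}.
\begin{itemize}
\item[(i)] Fix $\alpha,\beta>0$ and let $0<\eps\le1/2$. GMRES reduces every initial residual by the factor $\eps$ within $c\,(p\log(1/\eps))^{2/3}$ steps in the $\cM^{-1}$-norm, and within $c\,(p\log(p/\eps))^{2/3}$ steps in the Euclidean norm. Here $c$ depends only on $\alpha$ and $\beta$.
\item[(ii)] Let $\delta>0$ and $p\ge p_0(\delta)$. For all $\alpha,\beta>0$ and every inner product norm, there is an initial residual whose norm GMRES does not halve within $p^{2/3-\delta}$ steps.
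\item[(iii)] Let $\delta>0$ and let $r_0$ be a standard Gaussian vector. The probability that $\|r_k\|>p^{-2}\|r_0\|$ for all $k\le p^{2/3-\delta}$ tends to $1$ as $p\to\infty$, uniformly in $\alpha,\beta>0$.
\end{itemize}
\end{thm}

We first collect some properties of the blocks. Put
\[
t=\alpha/\beta,\quad L=BB^T,\quad S=BA^{-1}B^T,\quad Z=I-S,\quad Y=t(tI+C^TC)^{-1},
\]
so that $M_2=\beta(tI+L)$ and $C^TM_3^{-1}C=\beta^{-1}(I-Y)$. The orthonormal eigenvectors and the eigenvalues of $FF^T$ are
\[
v_a(i)=\frac{2\sin(i\vartheta_a)}{\sqrt{2p+1}},\qquad \ell_a=\frac4{h^2}\sin^2\frac{\vartheta_a}2,\qquad \vartheta_a=\frac{(2a-1)\pi}{2p+1},\quad 1\le a\le p .
\]
Reversing the entries of $v_a$ gives the eigenvectors of $F^TF$. With $\gamma_p=\pi(p+1)/(2p+1)$ we have
\begin{equation}\label{ell}
a^2\le\ell_a=\gamma_p^2(2a-1)^2\big(1+O(a^2/p^2)\big).
\end{equation}
The difference $\ell_{a+1}-\ell_a=4h^{-2}\sin\frac{\pi}{2p+1}\sin\frac{2a\pi}{2p+1}$ is of exact order $a$ for $a\le p/2$. The matrix $L=I\otimes FF^T+FF^T\otimes I$ has the eigenpairs $(\ell_a+\ell_b,\,v_a\otimes v_b)$. We list them as $(\mu_i,\phi_i)$ with $\mu_1\le\mu_2\le\cdots$. By \eqref{ell}, $\mu_i\ge i$.

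The matrix $Y$ is block diagonal with blocks $t(tI+E_{ii}^2F^TF)^{-1}$, so $Y\preceq\frac t{1+t}I$. Let $Y'$ be obtained from $Y$ by setting the first block to zero, and let $P_1=e_1e_1^T\otimes I$. Then
\begin{equation}\label{Y}
0\preceq Y\preceq P_1+Y',\qquad \tr Y'\le ct/p^2,\qquad P_1\preceq h^2L,\qquad \phi_i^TP_1\phi_i\le2/p .
\end{equation}
Indeed, $\tr Y'\le\sum_{i,a\ge1}t/(ipa)^2$, $\|F^Tv\|\ge|v(1)|/h$, and $v_a(1)^2\le2/p$. The next lemma says that $S$ differs from the identity only through a boundary effect.

\begin{lem}\label{Z}
We have $0\preceq Z\preceq I$ and $\phi_i^TZ\phi_i\le c\mu_i^{-1/2}$ for all $i$.
\end{lem}
\begin{proof}
Regard $\xi\in\mathbb R^{2p^2}$ as a pair of functions on $\{1,\dots,p\}^2$, extended by zero to $\mathbb Z^2$. Then $\xi^TA\xi$ is the sum of the squared difference quotients of both components over all edges, and $-B\xi$ is the restriction to the grid of the discrete divergence. The Fourier transform and the Cauchy--Schwarz inequality give $\|B\xi\|^2\le\xi^TA\xi$. Hence $0\preceq S\preceq I$.

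Let $\phi=v_a\otimes v_b$, $\mu=\ell_a+\ell_b$ and
\[
\xi^0=B^T\phi/\mu=(v_a\otimes F^Tv_b,\ F^Tv_a\otimes v_b)/\mu .
\]
By the formula for $v_a$, the entries of $\xi^0$ are $O(h\mu^{-1/2})$, and its difference quotients along edges inside the grid are $O(h)$. The squares of these quotients sum to at most $(\ell_a^2+2\ell_a\ell_b+\ell_b^2)/\mu^2=1$. On $\{0,\dots,p+1\}^2$ define the cutoff
\[
\chi(i,j)=\min\big\{1,\ h\sqrt\mu\,\min(i,j,p+1-i,p+1-j)\big\},
\]
and let $\xi=\chi\xi^0$. All difference quotients of $\xi$ are $O(h)$. Since $\mu\le8h^{-2}$, we have $\chi<1$ at only $O(p^2\mu^{-1/2})$ points. Therefore
\[
\xi^TA\xi\le1+c\mu^{-1/2},\qquad \phi^TB\xi=\mu\,\xi^T\xi^0\ge1-c\mu^{-1/2}.
\]
The claim follows from $\phi^TS\phi\ge2\phi^TB\xi-\xi^TA\xi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i)]
In this proof the constants depend on $\alpha$ and $\beta$. The bounds for $S$ and $Y$ give
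\[
RR^T\preceq M_2^{-1},\qquad (\alpha+\beta)^{-1}M_2^{-1}\preceq K^TK\preceq\beta^{-1}M_2^{-1}.
\]
Hence $\nu_j\le c/j$, $\|R^TK^{-1}\|\le c$, and $\|K^{-1}\|$ is of exact order $p$. The solution of $\cT(x;y;z)=(b_1;b_2;b_3)$ is
\[
y=K^{-1}b_3,\qquad x=b_1-R^TK^{-1}b_3,\qquad z=-K^{-T}b_2-K^{-T}Rx .
\]
So $\|\cT^{-1}\|$, and with it the condition number of $\cT$, is of exact order $p$.

Let $j=\lfloor(p\log(1/\eps))^{2/3}\rfloor$. If $j<p^2$, then \eqref{ub} gives the first bound. Otherwise it holds because GMRES terminates within $4p^2$ steps. The condition number of $\cM$ is at most $cp^6$, so the second bound follows on replacing $\eps$ by $\eps/(cp^3)$.
\end{proof}

We turn to the lower bounds. Fix $0<\eta\le1/12$. From now on $p$ is sufficiently large in terms of $\eta$, and all constants and error terms depend only on $\eta$. In particular they are uniform in $\alpha$ and $\beta$. Put
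\[
k=\lfloor p^{2/3-6\eta}\rfloor,\qquad \rho=p^{-2/3},\qquad \theta=(\log p)^{-2},\qquad t_*=\max(t,p^{2/3}),
\]
and let $u(z)=-2\log(\beta|z|)$ for $z\neq0$.

As in \cite{AKS}, elimination of the first and third unknowns shows that $\lambda\notin\{0,1\}$ is an eigenvalue of $\cM^{-1}\cA$ whenever $\lambda M_2+(\lambda-1)^{-1}S+\lambda^{-1}C^TM_3^{-1}C$ is singular. We substitute $\lambda=\mathrm i/(\beta\sqrt s)$ with $\re s>0$, so that $u(\lambda)=\log|s|$. After division by $\beta\lambda$ the matrix becomes
\begin{equation}\label{H}
H(s)=tI+L+g(s)S-s(I-Y),\qquad g(s)=\frac{\mathrm i\sqrt s}{1-\lambda}.
\end{equation}
Since $\pi/4<\arg\lambda<3\pi/4$, the function $g$ is holomorphic and $|g(s)|\le\sqrt{2|s|}$ for every $\beta$. The following two lemmas produce two families of eigenvalues. The first comes from the spectrum of $L$.

\begin{lem}\label{bulk}
Let $t\le p^{2-3\eta}$ and $p^\eta t_*\le X\le p^{2-\eta}$. Then $\cM^{-1}\cA$ has $k+1$ eigenvalues $\lambda$ with $\arg\lambda=\pi/2+O(p^{-1/3})$ for which the numbers $u(\lambda)$ lie in $[\log X,\log X+\theta]$ and are at mutual distance at least $2\rho$.
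\end{lem}
\begin{proof}
\emph{Step 1: the determinant.} On $|s-X|\le3X/4$ we have $t+g(s)=O(Xp^{-\eta})$ and, by Cauchy's estimate, $g'(s)=O(X^{-1/2})$. By Rouch\'e's theorem, for $|w-1|<2/3$ the equation $s-t-g(s)=Xw$ has exactly one solution $s(w)$ in this disc. It is holomorphic in $w$, and
\begin{equation}\label{sw}
s=X\big(w+O(p^{-\eta})\big),\qquad s'=X(1+o(1)),\qquad \im s=X\im w+O(\sqrt X).
\end{equation}
Now $H(s(w))=L-XwI+sY-gZ$. Put $w_i=\mu_i/X$, $G=(L-XwI)^{-1}$ and
\[
U(w)=\log|\det H(s(w))|-\log|\det(L-XwI)| .
\]
Let $V=2XY+2\sqrt XZ\succeq0$. Since $|s|\le2X$ and $|g|\le2\sqrt X$, the Cauchy--Schwarz inequality gives $sY-gZ=V^{1/2}QV^{1/2}$ with $\|Q\|\le1$. Hence $U=\log|\det(I+N)|$ with $N=QV^{1/2}GV^{1/2}$. Expanding $G$ in the vectors $\phi_i$ and using the trace norm $\|\cdot\|_1$, we get
\begin{equation}\label{Uup}
U(w)\le\|N\|_1\le\sum_i\frac{\omega_i}{|w-w_i|},\qquad \omega_i=\frac{\phi_i^TV\phi_i}X .
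\end{equation}
By \eqref{Y}, Lemma \ref{Z} and $\mu_i\ge i$,
\begin{align*}
\Theta:=\sum_i\frac{\omega_i}{1+w_i}&\le c\sum_{i=1}^{p^2}\frac X{X+i}\Big(\frac1p+\frac1{\sqrt{Xi}}\Big)+2\tr Y'\\
&\le c\Big(\frac{X\log p}p+1\Big)\le c\rho Xp^{-\eta}.
\end{align*}

\emph{Step 2: a mean value estimate.} For $0<y\le1/10$ consider the rectangle $|\re w-1|\le1/3$, $y\le\im w\le y+1/4$. At its centre $w_*$ we have $|G|\preceq c(XI+L)^{-1}$, where $|G|=(G^*G)^{1/2}$. So, by \eqref{Y},
\[
\|N\|\le\big\||G|^{1/2}V|G|^{1/2}\big\|\le c\big(Xh^2+t/p^2+X^{-1/2}\big)\le\tfrac12 .
\]
It follows that $U(w_*)\ge-2\|N\|_1\ge-c\Theta$. By \eqref{Uup}, the integral of $\max(U,0)$ over the boundary of the rectangle is at most $c\Theta\log(1/y)$.

The function $U$ is subharmonic near the rectangle, so $U(w_*)$ is at most its boundary mean with respect to harmonic measure at $w_*$. This measure has a bounded density, which is bounded below on the part $|\re w-1|\le1/4$ of the lower side. The same argument applies in the lower half-plane. Therefore
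\begin{equation}\label{L1}
\int_{3/4}^{5/4}|U(x+\mathrm iy)|\,dx\le c\Theta\log(1/|y|),\qquad 0<|y|\le1/10 .
\end{equation}

\emph{Step 3: most eigenvalues of $L$ persist.} Let $I_0=[1+\theta/4,1+3\theta/4]$. Call $w_i\in I_0$ \emph{lost} if $\det H(s(w))$ has no zero within distance $2\rho$ of $w_i$. Choose a maximal $\rho$-separated set of lost points $x_j$. Fix a smooth $\varphi_0\ge0$ that equals $1$ on the unit disc and is supported in $|w|<2$, and let $\varphi(w)=\sum_j\varphi_0((w-x_j)/\rho)$. Then $\varphi\ge1$ at each lost point, $\varphi=0$ at each zero of $\det H(s(w))$, and $|\Delta\varphi|\le c\rho^{-2}$. Green's formula and \eqref{L1} bound the number of lost points, counted with multiplicity, by
\begin{equation}\label{lost}
\sum_i\varphi(w_i)=-\frac1{2\pi}\iint U\,\Delta\varphi\,dx\,dy\le c\Theta\rho^{-1}\log p\le cXp^{-\eta}\log p .
\end{equation}

\emph{Step 4: counting.} At least $c\sqrt X$ indices $a$ satisfy $\ell_a\le X/2$, and consecutive numbers $\ell_b$ up to $2X$ differ by $O(\sqrt X)$. Hence $I_0$ contains at least $c\theta X$ of the $w_i$. By \eqref{lost}, at least half of the $w_i$ in $I_0$ are not lost.

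We claim that an interval of length $20\rho$ in $[1,2]$ contains at most $c\rho Xp^\eta$ of the $w_i$. Suppose first that $X\le p^{4/3}$. Then $X^2/p^2\le\rho X$, and \eqref{ell} confines the integer $(2a-1)^2+(2b-1)^2$ to an interval of length $c\rho X$, where $\rho X\ge1$. An integer $n\le8p^2$ has $O(p^\eta)$ representations as a sum of two squares \cite[Chapter XVIII]{HW}, which gives the claim. Suppose next that $X>p^{4/3}$. By symmetry we may assume $\ell_b\ge X/2$. For each of the $O(\sqrt X)$ values of $a$ there are then $O(1+\rho\sqrt X)=O(\rho\sqrt X)$ values of $b$, and the claim holds again.

Thus the points of $I_0$ that are not lost contain a $10\rho$-separated set with at least $c\theta p^{2/3-\eta}\ge k+1$ elements. Within $2\rho$ of each of them lies a zero $w$ of $\det H(s(w))$. The real parts of these zeros are $6\rho$-separated, and $|\im w|\le2\rho$. By \eqref{sw}, the corresponding values $s$ satisfy $\arg s=O(p^{-1/3})$, and their moduli lie in $[X,(1+\theta)X]$ and are $5\rho X$-separated. The numbers $\lambda=\mathrm i/(\beta\sqrt s)$ are the required eigenvalues.
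\end{proof}

When $t$ is large, the range of $X$ in Lemma \ref{bulk} shrinks. In return, the first grid line, where $E_{11}=1$, produces small and nearly equidistant eigenvalues.

\begin{lem}\label{line}
Let $t>p^{2/3}$, $\Omega=t+2h^{-2}$ and $\kappa=p^{-\eta}\min(t,p^2)^{1/3}$. For every $x_*\in[p^\eta/2,\kappa]$ there is $x\in\mathbb C$ with $|x-x_*|\le4$ such that $\mathrm ix/(\beta\sqrt{\Omega t})$ is an eigenvalue of $\cM^{-1}\cA$.
\end{lem}
\begin{proof}
The numbers $x_b=(t\ell_b/(t+\ell_b))^{1/2}$ increase with $b$. By \eqref{ell}, $x_b=\gamma_p(2b-1)+o(1)$ for $b\le\kappa$, and $2\gamma_p\to\pi$. Choose $a$ with $|x_a-x_*|\le2$. Let $|x-x_a|\le3/2$ and $s=\Omega t/x^2$. Then
\[
|g(s)|\le\sqrt2\,\Omega/|x|,\qquad \|tI+L+gS\|\le5\Omega .
\]

Partition $H(s)$ according to the first grid line and the remaining lines. On the latter, $I-Y\succeq p^2(t+p^2)^{-1}I$, and
\[
\frac{|s|\,p^2}{t+p^2}\ge\frac{\Omega\min(t,p^2)}{2|x|^2}\ge cp^{3\eta}\Omega|x| .
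\]
So the second diagonal block is invertible, with an inverse of norm $o(1/(\Omega|x|))$. The off-diagonal blocks do not involve $Y$ and have norm at most $5\Omega$. The first diagonal block of $L$ is $2h^{-2}I+FF^T$. Hence the Schur complement on the first line, divided by $\Omega$, equals
\begin{equation}\label{schur}
D(x)+\Omega^{-1}FF^T+J(x),\qquad D(x)=I-x^{-2}\,tF^TF(tI+F^TF)^{-1},
\end{equation}
where $J$ is holomorphic and $\|J(x)\|\le(\sqrt2+o(1))/|x|$.

Now let $|x-x_a|=3/2$. The matrix $D=D(x)$ is normal, and its eigenvalues have moduli
\[
d_b=|1-x_b^2/x^2|\ge|x-x_b|/|x|\ge3/(2|x|).
\]
If $x_b\le2|x|$, then $b\le\kappa$ and $\ell_b\le c|x|^2$. If $x_b>2|x|$, then $b\ge c|x|$ and $d_b^{-1}\le\frac43|x|^2(\ell_b^{-1}+t^{-1})$. Consequently
\begin{gather*}
\max_b\frac{\ell_b}{\Omega d_b}\le c\Big(\frac{\kappa^3}\Omega+\frac{\kappa^2}t\Big)=o(1),\\
e_1^T|D|^{-1}e_1\le\frac2p\sum_b\frac1{d_b}\le c\Big(\frac{\kappa\log p}p+\frac{\kappa^2}t\Big)=o(1).
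\end{gather*}
Since $FF^T\preceq F^TF+h^{-2}e_1e_1^T$ and $h^{-2}\le\Omega$, we obtain
\[
\big\||D|^{-1/2}(\Omega^{-1}FF^T+J)|D|^{-1/2}\big\|\le\tfrac23\sqrt2+o(1)<1 .
\]
Thus $D+\tau(\Omega^{-1}FF^T+J)$ is invertible on the circle for $0\le\tau\le1$. As $\det D(x_a)=0$, the argument principle shows that \eqref{schur}, and hence $H(s)$, is singular at some point of the disc.
\end{proof}

No residual polynomial of degree $k$ can be small at all of these eigenvalues.

\begin{thm}\label{poly}
In Example \ref{ex1}, let $0<\eta\le1/12$ and $p\ge p_0(\eta)$. For all $\alpha,\beta>0$ there is a set $\Sigma$ of at most $p^{2/3}$ eigenvalues of $\cM^{-1}\cA$ such that
\[
\max_{\lambda\in\Sigma}|f(\lambda)|>(\log p)^{-2}
\]
for every real polynomial $f$ with $f(0)=1$ and $\deg f\le p^{2/3-6\eta}$.
\end{thm}
\begin{proof}
The set $\Sigma$ consists of one or both of the following families.

If $t\le p^{2-3\eta}$, let $u_-=\log(p^\eta t_*)$. Let $u_+=u_-+n_0\theta$, where $n_0$ is the largest integer with $u_+\le(2-\eta)\log p$. For each of the cells $[u_-+(i-1)\theta,\,u_-+i\theta]$, $1\le i\le n_0$, take the $k+1$ eigenvalues of Lemma \ref{bulk}.

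If $t>p^{2/3}$, let $m_0=\lfloor\kappa p^{-\eta}\rfloor$. Take the eigenvalues of Lemma \ref{line} for $x_*=(i-\frac12)p^\eta$, $1\le i\le m_0$, and their complex conjugates.

In total, $|\Sigma|\le ck\log^3p+2m_0\le p^{2/3}$. Suppose that $|f|\le(\log p)^{-2}$ on $\Sigma$, and let $z_j$ be the zeros of $f$.

\smallskip
\emph{The first family limits the growth of $f$.} Assume $t\le p^{2-3\eta}$ and put $r=2\beta^{-1}e^{-u_+/2}$. We show that
\begin{equation}\label{growth}
\sum_j\log(1+r/|z_j|)\le\sqrt{t_*}\,p^{-1/3-3\eta}.
\end{equation}
There are at most $k$ zeros, so in the $i$th cell we can choose $\lambda_i\in\Sigma$ such that $u_i=u(\lambda_i)$ is at distance at least $\rho$ from every $u(z_j)$. For $z=\varrho e^{\mathrm i\vartheta}$ and real $\zeta$ one has
\[
|z-e^{\mathrm i\zeta}|^2|z-e^{-\mathrm i\zeta}|^2=(\varrho^2-1)^2\sin^2\zeta+\big((\varrho^2+1)\cos\zeta-2\varrho\cos\vartheta\big)^2 .
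\]
Apply this with $z=z_j/|\lambda_i|$ and $\zeta=\arg\lambda_i$, for which $\sin\zeta=1-O(p^{-2/3})$. Since $f$ is real, we get
\begin{equation}\label{radial}
0\ge\log|f(\lambda_i)f(\bar\lambda_i)|\ge\sum_j\log|1-e^{u(z_j)-u_i}|-ckp^{-2/3}.
\end{equation}

Let $\gamma=\frac12-\eta$. We claim that, for each $u=u(z_j)$,
\begin{equation}\label{quad}
\theta\sum_{i=1}^{n_0}e^{\gamma u_i}\log|1-e^{u-u_i}|\ge c_1e^{\gamma u_+}\log\big(1+2e^{(u-u_+)/2}\big)-c_2e^{\gamma u_-}\log p
\end{equation}
with constants $c_1,c_2>0$. The total weight $\theta\sum_ie^{\gamma u_i}$ is of exact order $e^{\gamma u_+}$. If $u>u_++1$, each logarithm on the left is at least $\log(e^{u-u_+}-1)$, and \eqref{quad} follows.

Let $u\le u_++1$. Continue the cells to all $i\in\mathbb Z$, and choose in each new cell a point $u_i$ with $|u_i-u|\ge\rho$. The function $q(y)=e^{\gamma y}\log|1-e^{-y}|$ satisfies
\[
\int_{\mathbb R}q(y)\,dy=\int_0^\infty\frac{\log|1-x|}{x^{1+\gamma}}\,dx=\frac\pi\gamma\cot\pi\gamma>0 .
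\]
Setting $q$ to zero on $(-\rho,\rho)$ changes the integral by $O(\rho\log p)$ and leaves a function of total variation $O(\log p)$. So the Riemann sum $\theta\sum_{i\in\mathbb Z}q(u_i-u)$ differs from the integral by $O(\theta\log p)=o(1)$. As $q$ is positive for $y<-\log2$ and negative for $y>-\log2$, the partial sums $\theta\sum_{i\le i_0}q(u_i-u)$ first increase with $i_0$ and then decrease. The cells with $i\le n_0$ cover $(-\infty,u-1]$. Hence the partial sum for $i_0=n_0$ is at least
\[
\min\Big\{\int_{-\infty}^{-1}q,\ \int_{\mathbb R}q\Big\}-o(1)\ge c .
\]
Multiplied by $e^{\gamma u}$, this is at least the first term on the right of \eqref{quad}. The added cells with $i\le0$ contribute at most
\[
\theta\sum_{i\le0}e^{\gamma u_i}(u_++1-u_i)\le c_2e^{\gamma u_-}\log p .
\]
This proves \eqref{quad}.

Now sum \eqref{radial} with the weights $\theta e^{\gamma u_i}$, and use \eqref{quad} together with $2e^{(u(z_j)-u_+)/2}=r/|z_j|$. We obtain
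\begin{align*}
\sum_j\log(1+r/|z_j|)&\le ck\big(e^{-\gamma(u_+-u_-)}\log p+p^{-2/3}\big)\\
&\le ck\sqrt{t_*}\,p^{-1+7\eta/3}\log p,
\end{align*}
which implies \eqref{growth}.

\smallskip
\emph{The second family allows interpolation at the origin.} Assume $t>p^{2/3}$, so that $m_0\to\infty$. Up to a common factor, the $2m_0$ points of this family are $\pm\frac12,\dots,\pm(m_0-\frac12)$, each moved by at most $4p^{-\eta}$. For the unmoved points, the Lagrange basis polynomial of the node $\pm(i-\frac12)$ has at the origin the modulus
\[
\frac12\prod_{j\le m_0,\ j\ne i}\Big|1-\frac{(i-\frac12)^2}{(j-\frac12)^2}\Big|^{-1}\le\frac1{\pi(i-\frac12)},
\]
by the product formula for the cosine. Moving the points changes these values by factors $\exp O(p^{-\eta}\log p)$. So the polynomial $\tilde f$ of degree less than $2m_0$ that interpolates $f$ on the family satisfies
\begin{equation}\label{interp}
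|\tilde f(0)|\le c\log p\cdot(\log p)^{-2}=o(1).
\end{equation}
We reach a contradiction in each of three cases.

\smallskip\noindent\textbf{Case I:} $t\le p^{2/3}$. By \eqref{growth}, $|f(z)-1|\le\exp(p^{-3\eta})-1$ for $|z|\le r$. But this disc contains the eigenvalues of the last cell, where $|f|\le(\log p)^{-2}$.

\smallskip\noindent\textbf{Case II:} $p^{2/3}<t\le p^{2-3\eta}$. The right side of \eqref{growth} is at most $t^{1/3}p^{-3\eta}\le m_0$, so $|f|\le e^{m_0}$ on $|z|=r$. The interpolation nodes have moduli at most $2t^{1/3}/(\beta p\sqrt t)\le r/4$. Hermite's remainder formula on $|z|=r$ gives $|f(0)-\tilde f(0)|\le e^{m_0}3^{-2m_0}=o(1)$. This contradicts \eqref{interp}.

\smallskip\noindent\textbf{Case III:} $t>p^{2-3\eta}$. Here $m_0\ge p^{2/3-3\eta}-1>k$, so $\tilde f=f$. This again contradicts \eqref{interp}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii) and (iii)]
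Choose $\eta\le1/12$ with $6\eta<\delta$, and take $\Sigma$ from Theorem \ref{poly}. For $\lambda\in\Sigma$ let $w_\lambda$ be a unit left eigenvector of $\cA\cM^{-1}$. Then $w_\lambda^*r_k=f(\lambda)w_\lambda^*r_0$, and so
\[
\|r_k\|\ge(\log p)^{-2}\min_{\lambda\in\Sigma}|w_\lambda^*r_0| .
\]
Let $r_0$ be standard Gaussian. The real or the imaginary part of $w_\lambda$ has norm at least $1/\sqrt2$, so $|w_\lambda^*r_0|<p^{-3/4}$ has probability at most $2p^{-3/4}$. Since $|\Sigma|\le p^{2/3}$, with probability tending to $1$ the minimum above is at least $p^{-3/4}$ and $\|r_0\|\le4p$. Then $\|r_k\|>p^{-2}\|r_0\|$, which proves (iii).

For any inner product, the same argument in an orthonormal basis gives a vector $r_0$ that is not reduced by the factor $p^{-2}$ in $k$ steps. Suppose that $k'$ steps halve the norm of every initial residual. Multiplying the residual polynomials of successive runs shows that $k'\lceil2\log_2p\rceil$ steps reduce every initial residual by the factor $p^{-2}$. Hence $k'>k/\lceil2\log_2p\rceil>p^{2/3-\delta}$, which proves (ii).
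\end{proof}

\begin{rem}
The growth in Example \ref{ex1} disappears if the term $\beta BB^T$ is deleted from \eqref{prec}. This amounts to the usual mass matrix approximation of the Stokes Schur complement \cite{SW}. Indeed, for $M_2=\alpha I$ and fixed $\alpha,\beta$, the bounds for $S$ and $Y$ show that $R$, $K$ and $K^{-1}$ are bounded uniformly in $p$. Theorem \ref{upper} with $j=0$ then gives $O(\log(1/\eps))$ steps in the corresponding $\cM^{-1}$-norm.
\end{rem}

\section{Conclusion}\label{sec4}
On the Kronecker product test problem, the worst-case iteration count of full GMRES with the preconditioner \eqref{prec} is $h^{-2/3+o(1)}$ for fixed parameters and a fixed tolerance. Every fixed pair $(\alpha,\beta)$ already attains the best exponent available in this family. The count is thus smaller than the condition number suggests, but it is not mesh independent. The upper estimate rests on the identity \eqref{fold} and on an outlier bound that applies to all systems \eqref{sys}. The results are asymptotic and the constants have not been optimized. The lower bounds concern worst-case and random residuals, so they do not predict the counts for the particular right-hand side used in \cite{AKS}. Inexact inner solves are not covered.

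\end{document}
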